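\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Sharp growth conditions for the multiplier rule in isoperimetric
problems with left and right fractional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the multiplier rule for isoperimetric problems with left and right
Riemann--Liouville derivatives, of orders in $(0,1)$, when the derivatives of
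the minimizer are only integrable. We assume bounds on the gradients of the
integrands, but no convexity or coercivity. For distinct orders, linear
(Tonelli--Morrey) bounds with respect to the unknown function and to its
derivative of lower order suffice. For equal orders we keep the first bound,
and need either a linear bound with respect to one derivative, or bounds
$\Theta$ with respect to both such that
$\int_1^\infty(\log\Theta(t)/t)^2dt<\infty$. In this case the Euler--Lagrange
equation holds in a generalized sense, which is the weak sense whenever the
momenta are integrable. Among bounds for which $\Theta(t)/t^2$ is eventually
monotone, these conditions are also necessary, even for smooth Lagrangians.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 49K05, 26A33, 30H15.
\end{abstract}


\section{Introduction}

In an isoperimetric problem one integral is minimized while others are held
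fixed. The basic necessary condition is the multiplier rule: a solution
satisfies the Euler--Lagrange equation of a linear combination of the
integrands. For Lagrangians $L(x,y,u,v)$, where $u$ is a left
Riemann--Liouville derivative of $y$ of order $\alpha$ and $v$ is a right one
of order $\beta$, the Euler--Lagrange equation is due to Agrawal
\cite{Agrawal} and the multiplier rule to Almeida, Ferreira and Torres
\cite{AFT}. In \cite{AFT} both derivatives are continuous on the closed
interval, and the momenta $\partial_uL$ and $\partial_vL$ are assumed to have
continuous fractional derivatives. The first hypothesis already fails for some
strictly convex quadratic problems (Example~\ref{ex1}).

Later work weakened these hypotheses, mostly for a derivative taken from one
side. Lemmas of du~Bois-Reymond type remove the assumption on the momentum
\cite{BI,LT}, and unbounded derivatives are treated under growth conditions of
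polynomial type \cite{BI,BOT}. For a left Caputo derivative, first and second
order conditions under endpoint constraints are given in \cite{BF}, and the
isoperimetric rule for piecewise continuous derivatives in \cite{YYM}. For
energies containing both derivatives, Feng and Sutton \cite{FS} prove existence
theorems and derive the weak Euler--Lagrange equation of the $p$-energies.

For integer order, a minimizer with unbounded derivative may violate the
Euler--Lagrange equation \cite{BM}. The Tonelli--Morrey conditions exclude this
by bounding the gradient of $L$ linearly in terms of $L$ and its arguments
\cite[Chapter~16]{Clarke}; convexity can replace them \cite{KK}. Here we
determine which bounds of this kind give the multiplier rule when both
fractional derivatives are present. Suppose that the partial derivatives of the
integrands in $y$, $u$, $v$ are bounded by functions
$\Theta_y,\Theta_u,\Theta_v$ of the size of the integrands and their arguments.
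We prove the rule when $\Theta_y$ is linear and one of the following holds:
$\alpha\ge\beta$ and $\Theta_v$ is linear; $\alpha\le\beta$ and $\Theta_u$ is
linear; or $\alpha=\beta$ and both $\Theta_u$ and $\Theta_v$ satisfy
\begin{equation}\label{sz}
\int_1^\infty\Big(\frac{\log\Theta(t)}{t}\Big)^2dt<\infty .
\end{equation}
In every other case the rule fails for some smooth Lagrangian, provided the
functions $\Theta(t)/t^2$ are eventually monotone. Thus, for equal orders, the
bound $t\exp(t^\gamma)$ on both momenta suffices exactly when $\gamma<1/2$. For
equal orders the momenta need not be integrable, even if $L$ is a polynomial in
$(u,v)$, and the equation is understood in the generalized sense of
Definition~\ref{def:ext}.

Several tools are borrowed. The link between left and right fractional
operators and the Cauchy integral is classical \cite[\S11, \S30]{SKM}. So are
truncation by outer functions and Szeg\H{o}'s extremal problem \cite{Garnett}.
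Lemma~\ref{lem:cauchy}(b) uses the extremal function for the analytic capacity
of a linear set \cite{Pom}. Varying a derivative only where the integrand is
under control goes back to Tonelli. Euler--Lagrange equations that assert the
existence of a holomorphic extension are known for extremal analytic discs
\cite{Pol}.

Section~\ref{sec2} describes the admissible functions, for equal orders in terms
of Hardy spaces. The multiplier rule is proved in Section~\ref{sec31}
(Theorem~\ref{main}) and its sharpness in Section~\ref{sec32}
(Theorem~\ref{sharp}). Section~\ref{sec33} shows that \eqref{sz} remains sharp
for global minimizers of coercive problems (Theorem~\ref{global}).


\section{Preliminaries on fractional calculus and Hardy spaces}
\label{sec2}

We work on $[-1,1]$, to which any compact interval is reduced by an affine
change of variable. Integrals without limits are taken over this interval, and
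$C,c$ denote positive constants that may change from line to line. Fix
$\alpha,\beta\in(0,1)$. The Riemann--Liouville integrals are
$$
I_+^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_{-1}^x(x-t)^{\alpha-1}f(t)\,dt,\qquad
I_-^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_x^1(t-x)^{\alpha-1}f(t)\,dt,
$$
and the derivatives are $D_\pm^\alpha=\pm\frac d{dx}I_\pm^{1-\alpha}$.

\begin{defn}
The space $\cA$ consists of the real functions $y$ such that
$y=I_+^\alpha u=I_-^\beta v$ a.e.\ for some $u,v\in L^1$. These are
$u_y:=D_+^\alpha y$ and $v_y:=D_-^\beta y$. The space $\cV$ of
\emph{variations} consists of the $\eta\in\cA$ with $u_\eta,v_\eta\in L^\infty$,
normed by $\|\eta\|=\|\eta\|_\infty+\|u_\eta\|_\infty+\|v_\eta\|_\infty$.
\end{defn}

We have $C_c^\infty(-1,1)\subset\cV$. Variations are continuous and vanish at
$\pm1$. In particular,
\begin{equation}\label{end}
\int(1-x)^{\alpha-1}u_\eta\,dx=0\qquad(\eta\in\cV).
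\end{equation}

\begin{lem}\label{lem:uneq}
Let $\alpha>\beta$, $u\in L^\infty$ and $\int(1-x)^{\alpha-1}u\,dx=0$. Then
$\eta=I_+^\alpha u\in\cV$ and $v_\eta$ is continuous. With $\eta$ extended by
zero,
\begin{equation}\label{march}
v_\eta(x)=\frac1{\Gamma(-\beta)}\int_0^\infty\frac{\eta(x+t)-\eta(x)}{t^{1+\beta}}\,dt
=\int k(x,s)u(s)\,ds,
\end{equation}
where $k$ does not depend on $u$ and $\sup_x\int|k(x,s)|\,ds<\infty$.
\end{lem}

\begin{proof}
Let $a_x(s)=(\min(x,1)-s)_+^{\alpha-1}/\Gamma(\alpha)$. Then
$\eta(x)=\int a_xu\,ds$ for all real $x$, and
$\|a_{x+t}-a_x\|_1\le C\min(t^\alpha,1)$. Hence the middle term of
\eqref{march} is a continuous function $v$, zero on $[1,\infty)$, and has the
stated kernel form. A smooth compactly supported function is the right
fractional integral of its Marchaud derivative \cite[\S5, \S6]{SKM}. Applying
this to mollifications of $\eta$ and taking uniform limits gives
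$\eta=I_-^\beta v$.
\end{proof}

We shall use the following classical facts \cite[Chapters~II, III]{Garnett}.
Holomorphic functions are identified with their nontangential boundary values,
and $\mathbb C_+$ is the upper half-plane.
\begin{itemize}
\item A function $f\in L^1(\R)$ is in $H^1(\mathbb C_+)$ if and only if
$\hat f(\xi)=\int_\R fe^{-i\xi x}dx$ vanishes for $\xi\le0$. Then $\log|f|$ is
majorized in $\mathbb C_+$ by the Poisson integral of its boundary values. An
integrable function on the unit circle is in $H^1$ of the disc if and only if
its negative Fourier coefficients vanish.
\item For real $h\in L^1(\R)$, the function
$\cC h(z)=\frac1\pi\int_\R\frac{h(t)}{t-z}dt$ on $\mathbb C_+$ satisfies
$\Im\cC h=h$ a.e.\ on $\R$ and $\int|\cC h|^{1/2}dx\le C\|h\|_1^{1/2}$
(Kolmogorov). The map $\cC:L^s\to H^s$ is bounded for $1<s<\infty$ (M.~Riesz),
and $f=\cC(\Im f)$ for $f\in H^s(\mathbb C_+)$, $1\le s<\infty$.
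\item A positive function on the circle with integrable logarithm is the modulus
of an outer function. The Smirnov class $N^+$ of the disc is the algebra of
quotients of bounded holomorphic functions by bounded outer functions. One has
$N^+\cap L^s=H^s$, and $\log|f|$ is integrable on the circle if $0\ne f\in N^+$.
\end{itemize}

In the rest of this section $\alpha=\beta$. For $y\in\cA$ put
$$
w_y=u_y-e^{-i\pi\alpha}v_y .
$$
Then $|w_y|$ is comparable to $|u_y|+|v_y|$, and
$\Im(e^{i\pi\alpha}w_y)=\sin(\pi\alpha)u_y$. Let $\cH$ be the set of
$w\in H^1(\mathbb C_+)$ such that $w$ is real on $(1,\infty)$ and
$e^{i\pi\alpha}w$ is real on $(-\infty,-1)$.

\begin{lem}\label{lem:hardy}
The functions $w_y$, $y\in\cA$, are exactly the restrictions to $(-1,1)$ of the
elements of $\cH$.
\end{lem}

\begin{proof}
Let $y\in\cA$, extended by zero. Extend $u=u_y$ by zero for $x<-1$ and by
\begin{equation}\label{tail}
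u(x)=\frac1{\Gamma(-\alpha)}\int(x-t)^{-1-\alpha}y(t)\,dt\qquad(x>1).
\end{equation}
By Fubini's theorem, $\int(1-t)^{-\alpha}|y|\,dt\le\Gamma(1-\alpha)\|u_y\|_1$.
So $u\in L^1(\R)$, and $\int_{-1}^xu\,dt=I_+^{1-\alpha}y(x)$ for all $x>-1$.
Taking Laplace transforms and passing to the imaginary axis gives
$\hat u=(i\xi)^\alpha\hat y$. In the same way $v_y$ has an extension
$v\in L^1(\R)$, zero for $x>1$, with $\hat v=(-i\xi)^\alpha\hat y$. Since
$(i\xi)^\alpha=e^{-i\pi\alpha}(-i\xi)^\alpha$ for $\xi\le0$, we get
$u-e^{-i\pi\alpha}v\in\cH$.

Conversely, let $w\in\cH$ and write $w=u-e^{-i\pi\alpha}v$ with $u,v$ real. For
$\epsilon>0$ the function $w(z)(z-x+i\epsilon)^{\alpha-1}$ is in
$H^1(\mathbb C_+)$, so its integral over $\R$ is zero. For almost every
$x\in(-1,1)$, dominated convergence allows $\epsilon\to0$. The second factor
tends to $(t-x)^{\alpha-1}$ for $t>x$ and to $-e^{i\pi\alpha}(x-t)^{\alpha-1}$
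for $t<x$. The limiting product is real for $|t|>1$, and the imaginary part of
its integral is
$\sin(\pi\alpha)\Gamma(\alpha)(I_-^\alpha v-I_+^\alpha u)(x)$. This is therefore
zero.
\end{proof}

We also write $w_y$ for the extension in $\cH$. Let
$\zeta(z)=z-\sqrt{z^2-1}$ be the conformal map of the complement of $[-1,1]$ in
the Riemann sphere onto the unit disc. Its powers are defined on $\mathbb C_+$
by $-\pi<\arg\zeta<0$. On the boundary, $\arg\zeta=0$ for $x>1$,
$\arg\zeta=-\pi$ for $x<-1$, and $\zeta(\cos\theta)=e^{-i\theta}$ for
$0<\theta<\pi$. A function $f$ on $(-1,1)$ defines a function $\widetilde f$ on
the circle by
$$
\widetilde f(e^{-i\theta})=f(\cos\theta),\qquad
\widetilde f(e^{i\theta})=\overline{f(\cos\theta)}\qquad(0<\theta<\pi).
$$
Let $\cN$ be the real algebra of all $f$ with $\widetilde f\in N^+$. For such
$f$, the holomorphic function $\widetilde f$ is real on the real diameter.
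Normalized arc length corresponds to
$$
d\omega=\frac{dx}{\pi\sqrt{1-x^2}} .
$$
By H\"older's inequality, $\log^+|f|\in L^1(\omega)$ whenever
$\int|f|^sdx<\infty$ for some $s>0$.

\begin{lem}\label{lem:disc}
{\rm(a)} A function $f\in L^1(dx)$ is in $\cN$ if and only if
$\Im\int\zeta^kf\,dx=0$ for every integer $k\ge2$.

{\rm(b)} For $y\in\cA$, the function $X_y=\zeta^{-1-\alpha}w_y$ is in $\cN$, and
$\widetilde X_y(0)=\frac{2^{1+\alpha}}{\Gamma(-\alpha)}\int y\,dx$.
\end{lem}

\begin{proof}
On $(-1,1)$ we have $1-\zeta^2=2i\zeta\sqrt{1-x^2}$. Hence
$(1-\zeta^2)\widetilde f$ is integrable on the circle, and its Fourier
coefficient of index $1-k$ is $-\frac2\pi\Im\int\zeta^kf\,dx$. As $1-\zeta^2$ is
outer, (a) follows.

For $k\ge2$, the function $\zeta^{k-1-\alpha}w_y$ is in $H^1(\mathbb C_+)$ and is
real for $|x|>1$. So $X_y\in\cN$ by (a). By Privalov's uniqueness theorem,
$\widetilde X_y(\zeta(z))=\zeta(z)^{-1-\alpha}w_y(z)$ on $\mathbb C_+$, and hence
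a.e.\ on $(1,\infty)$. Let $x\to+\infty$, and use \eqref{tail} and
$\zeta(x)\sim1/(2x)$.
\end{proof}

The next two lemmas provide the variations that we need.

\begin{lem}\label{lem:outer}
Let $S\ge1$ satisfy $\log S\in L^1(\omega)$, and put
$\cV_S=\{\eta\in\cV:Sw_\eta\in L^\infty(-1,1)\}$. For each $\eta\in\cV$ there are
$\eta_n\in\cV_S$ such that $|w_{\eta_n}|\le|w_\eta|$, $w_{\eta_n}\to w_\eta$
a.e., and $\eta_n\to\eta$ pointwise and boundedly.
\end{lem}

\begin{proof}
Let $\widetilde O_n$ be the outer function with $|O_n|=\min(1,n/S)$ and
$\widetilde O_n(0)>0$. By symmetry it is real on the real diameter. Thus
$(\widetilde O_n\circ\zeta)w_\eta\in\cH$, and by Lemma~\ref{lem:hardy} this
function is $w_{\eta_n}$ for some $\eta_n\in\cV_S$. Now
$\widetilde O_n(0)=\exp\int\log|O_n|\,d\omega\to1$, so
$\int|1-O_n|^2d\omega\le2-2\widetilde O_n(0)\to0$. Pass to a subsequence that
converges a.e., and use $\eta_n=I_+^\alpha u_{\eta_n}$.
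\end{proof}

\begin{lem}\label{lem:cauchy}
{\rm(a)} If $h\in L^s(-1,1)$ is real, $1<s<\infty$ and $\int h\,dx=0$, there is
$y\in\cA$ with
$$
u_y=(1-x)^{1-\alpha}h,\qquad
w_y=\sin(\pi\alpha)e^{-i\pi\alpha}(1-z)^{1-\alpha}\cC h .
$$
{\rm(b)} For each compact $K\subset(-1,1)$ of positive measure there is a
probability density $h_K$, zero outside $K$, such that $h_K$ and $\cC h_K$ are
bounded.
\end{lem}

\begin{proof}
(a) We have $\cC h\in H^s$ and $\cC h=O(|z|^{-2})$ at infinity, so the proposed
function $w_y$ is in $H^1(\mathbb C_+)$. It is in $\cH$, because $\cC h$ is real
for $|x|>1$, while $\arg(1-z)$ is $-\pi$ for $x>1$ and $0$ for $x<1$. Apply
Lemma~\ref{lem:hardy}.

(b) Since $0<\Im\cC1_K<1$ on $\mathbb C_+$, the function
$N=\tanh(\frac\pi4\cC1_K)$ satisfies $|N|<1$ and $\Im N>0$ there. It is real on
$\R\setminus K$ and is $O(1/|z|)$ at infinity. Hence $N\in H^2$ and
$N=\cC(\Im N)$. Take for $h_K$ a suitable multiple of $\Im N$.
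\end{proof}


\section{Main results}

Let $\alpha,\beta\in(0,1)$ be arbitrary again. Let
$G=(L,g_1,\dots,g_m):[-1,1]\times\R^3\to\R^{m+1}$ be measurable in $x$ and of
class $C^1$ in $\xi=(y,u,v)$. Vectors are measured in the $\ell^1$ norm. Write
$[y]=(y,u_y,v_y)$, and call $y\in\cA$ \emph{admissible} if $G(x,[y](x))$ is
integrable. The problem is
\begin{equation}\label{P}
\cJ(y)=\int L(x,[y])\,dx\longrightarrow\min,\qquad
\int g_j(x,[y])\,dx=l_j\quad(1\le j\le m).
\end{equation}

\begin{defn}
An admissible $y$ that satisfies the constraints is a \emph{local minimizer} if
$\cJ(y)\le\cJ(y+\eta)$ for all $\eta\in\cV$ of sufficiently small norm such that
$y+\eta$ is admissible and satisfies the constraints.
\end{defn}

Since variations vanish at $\pm1$, this includes minimizers under prescribed
boundary values. Maximizers are covered by changing the sign of $L$.

\begin{defn}\label{def:growth}
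A \emph{gauge} is a nondecreasing function $\Theta:[1,\infty)\to[1,\infty)$ with
$\Theta(t)\ge t$. It is \emph{linear} if $\Theta(t)=O(t)$, and is a
\emph{Szeg\H{o} gauge} if \eqref{sz} holds. We say that $G$ has \emph{growth}
$(\Theta_y,\Theta_u,\Theta_v)$ near $y$ if there are $C_0,\delta>0$ and an
integrable function $E\ge1$ such that
\begin{equation}\label{G}
|\partial_\nu G(x,\xi)|\le C_0\,\Theta_\nu(T(x,\xi)),\qquad
T(x,\xi)=E(x)+|\xi|+|G(x,\xi)|,
\end{equation}
for $\nu\in\{y,u,v\}$, almost all $x$, and all $\xi$ with
$|\xi-[y](x)|\le\delta$.
\end{defn}

By monotonicity, \eqref{sz} is equivalent to
$\sum_k2^{-k}(\log\Theta(2^k))^2<\infty$.


\subsection{The fractional isoperimetric problem}
\label{sec31}

For an integrand $F$, let $p,q,r$ denote
$\partial_yF,\partial_uF,\partial_vF$ evaluated at $(x,[y](x))$. The
Euler--Lagrange equation of \cite{Agrawal,AFT} is
\begin{equation}\label{EL}
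p+D_-^\alpha q+D_+^\beta r=0 .
\end{equation}
We give it the following meaning.

\begin{defn}\label{def:ext}
A function $y\in\cA$ is an \emph{extremal} of $F$ if:
\begin{itemize}
\item $p\in L^1$; moreover $q,r\in L^1$ if $\alpha\ne\beta$, and
$\log^+(|q|+|r|)\in L^1(\omega)$ if $\alpha=\beta$;
\item every $\eta\in\cV$ with $(|q|+|r|)(|u_\eta|+|v_\eta|)\in L^1$ satisfies
\begin{equation}\label{weak}
\int(p\eta+qu_\eta+rv_\eta)\,dx=0 .
\end{equation}
\end{itemize}
\end{defn}

This condition can be written without test functions.

\begin{lem}\label{lem:forms}
{\rm(a)} If $p,q,r\in L^1$ and \eqref{weak} holds for
$\eta\in C_c^\infty(-1,1)$, then
\begin{equation}\label{dbr}
I_-^{1-\alpha}q(x)-I_+^{1-\beta}r(x)=\int_{-1}^xp\,dt+\mathrm{const}
\qquad\text{a.e.}
\end{equation}
{\rm(b)} If $\alpha=\beta$ and $p\in L^1$, then $y$ is an extremal if and only if
$$
f:=\zeta^{\alpha-1}\big(e^{i\pi\alpha}q+r+I_+^\alpha p\big)\in\cN .
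$$
\end{lem}

\begin{proof}
(a) For these $\eta$ we have $u_\eta=I_+^{1-\alpha}\eta'$ and
$v_\eta=-I_-^{1-\beta}\eta'$. By Fubini's theorem, \eqref{weak} says that
$I_-^{1-\alpha}q-I_+^{1-\beta}r-\int_{-1}^xp\,dt$ has zero distributional
derivative.

(b) Put $r^*=r+I_+^\alpha p$. Since $\int p\eta\,dx=\int v_\eta I_+^\alpha p\,dx$,
the integral in \eqref{weak} equals $\int(qu_\eta+r^*v_\eta)\,dx$. Direct
multiplication gives
\begin{equation}\label{pair}
\sin(\pi\alpha)(qu_\eta+r^*v_\eta)=\Im\big((e^{i\pi\alpha}q+r^*)w_\eta\big)
=\Im(\zeta^2fX_\eta).
\end{equation}
Suppose $f\in\cN$. Then $\log^+(|q|+|r|)\in L^1(\omega)$. For the test functions
of Definition~\ref{def:ext} we have $fX_\eta\in\cN\cap L^1(dx)$, so
Lemma~\ref{lem:disc}(a) gives \eqref{weak}.

Conversely, let $y$ be an extremal. Take $O\in\cN$ with $\widetilde O$ outer and
$|O|=(1+|q|+|r|+|r^*|)^{-1}$. For every integer $k\ge0$ we have
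$\zeta^{1+\alpha+k}(\widetilde O\circ\zeta)\in\cH$, so $\zeta^kO=X_\eta$ for a
test function $\eta$. By \eqref{pair} and Lemma~\ref{lem:disc}(a), $fO\in\cN$.
Hence $f\in\cN$.
\end{proof}

We can now state the multiplier rule, for normal and abnormal minimizers
together.

\begin{thm}\label{main}
Let $y$ be a local minimizer of \eqref{P}, and let $G$ have growth
$(\Theta_y,\Theta_u,\Theta_v)$ near $y$. Assume that $\Theta_y$ is linear and
that one of the following holds:
\begin{enumerate}
\item[\rm(i)] $\alpha\ge\beta$ and $\Theta_v$ is linear;
\item[\rm(ii)] $\alpha\le\beta$ and $\Theta_u$ is linear;
\item[\rm(iii)] $\alpha=\beta$ and $\Theta_u,\Theta_v$ are Szeg\H{o} gauges.
\end{enumerate}
Then there are constants $\lambda_0,\dots,\lambda_m$, not all zero, such that
$y$ is an extremal of $F=\lambda_0L-\sum_{j=1}^m\lambda_jg_j$. If $y$ is not an
extremal of any nontrivial linear combination of the $g_j$, one can take
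$\lambda_0=1$. The bound on $\partial_uG$ may be omitted in case {\rm(i)}, and
the bound on $\partial_vG$ in case {\rm(ii)}.
\end{thm}

\begin{proof}
The reflection $x\mapsto-x$ turns (ii) into (i), so we treat (i) and (iii). The
assertion about $\lambda_0$ follows at once from the existence of the
multipliers.

\emph{Step 1: bounds near the minimizer.} Put $T_0(x)=T(x,[y](x))$, which is
integrable, and $S_\nu=\Theta_\nu(2T_0)/T_0\ge1$. If $\Theta_\nu$ is linear,
then $S_\nu$ is bounded. Fix $x$, and let $d=(d_y,d_u,d_v)$ satisfy
$$
\sum_\nu S_\nu(x)|d_\nu|\le\min\Big(\delta,\frac1{2+2C_0}\Big).
$$
As long as the function $\tau\mapsto T(x,[y](x)+\tau d)$, $0\le\tau\le1$, stays
below $2T_0$, its Lipschitz constant is at most
$\sum_\nu(1+C_0T_0S_\nu)|d_\nu|\le T_0/2$. So it never reaches $2T_0$, and
\begin{equation}\label{tube}
|\partial_\nu G(x,[y](x)+d)|\le C_0T_0(x)S_\nu(x).
\end{equation}
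If $d_u=0$, this argument proves \eqref{tube} for $\nu=y,v$ without any bound on
$\partial_uG$.

\emph{Step 2: the multipliers.} In case (iii) put $S=\max(S_u,S_v)$ and
$\Theta=\max(\Theta_u,\Theta_v)$, which is a Szeg\H{o} gauge. Let
$B_k=\{2^{k-1}\le2T_0<2^k\}$. Since $\omega(B)\le C|B|^{1/2}$ for every
measurable set $B$,
$$
\int\log S\,d\omega\le C\sum_k|B_k|^{1/2}\log\Theta(2^k)
\le C\Big(\sum_k2^k|B_k|\Big)^{1/2}
\Big(\sum_k\frac{(\log\Theta(2^k))^2}{2^k}\Big)^{1/2}<\infty .
$$
In this case let $\cW=\cV_S$.

In case (i), let $A_n$ be the set of $x$ such that $|\partial_\nu G(x,\xi)|\le n$
for all $\nu$ and all $\xi$ with $|\xi-[y](x)|\le\delta$. These measurable sets
increase to a set of full measure. Let $\cW$ be the space of all $\eta\in\cV$
such that $u_\eta$ vanishes outside some $A_n$.

In either case, given $\eta_0,\dots,\eta_m\in\cW$, consider
\begin{equation}\label{map}
(\epsilon_0,\dots,\epsilon_m)\longmapsto
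\int G\Big(x,[y]+\sum_i\epsilon_i[\eta_i]\Big)dx .
\end{equation}
Near the origin, the derivatives of the integrand with respect to the
$\epsilon_i$ are bounded by $CT_0$. In case (iii) this follows from
\eqref{tube}. In case (i), choose one $n$ that serves for all the $\eta_i$; the
bound follows from the definition on $A_n$, and from \eqref{tube} with $d_u=0$
outside $A_n$. So \eqref{map} is well defined and $C^1$ near the origin.

It follows that the linear map
$\cW\ni\eta\mapsto\int\partial_\xi G(x,[y])[\eta]\,dx\in\R^{m+1}$ is not onto.
Otherwise the inverse function theorem, applied to \eqref{map} with suitable
$\eta_i$, would give arbitrarily small variations that preserve the constraints
and decrease $\cJ$. A nonzero vector orthogonal to the range gives multipliers
for which \eqref{weak} holds on $\cW$. By \eqref{tube}, $p\in L^1$.

\emph{Step 3: case {\rm(iii)}.} Here $|q|+|r|\le CT_0S$, so
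$\log^+(|q|+|r|)\in L^1(\omega)$. Lemma~\ref{lem:outer} and dominated
convergence extend \eqref{weak} from $\cV_S$ to all test functions of
Definition~\ref{def:ext}.

\emph{Step 4: an auxiliary momentum in case {\rm(i)}.} Now $p,r\in L^1$. We
construct $q^*$ and $S\ge1$ such that $|q^*|\le S$, $\log S\in L^1(\omega)$, and
\begin{equation}\label{aux}
\int(p\eta+q^*u_\eta+rv_\eta)\,dx=0\qquad
\text{whenever }\eta\in\cV\text{ and }Su_\eta\in L^1 .
\end{equation}
If $\alpha>\beta$, Lemma~\ref{lem:uneq} lets us take the integrable function
$q^*=-I_-^\alpha p-\int k(x,\cdot)r(x)\,dx$ and $S=1+|q^*|$.

Let $\alpha=\beta$. Choose real $r_n\in C_c^\infty(-1,1)$ with
$\|r_n-r-I_+^\alpha p\|_1\le4^{-n}$, and put
$$
h_n=(1-x)^{1-\alpha}r_n,\qquad
\Psi_n=-\sin(\pi\alpha)e^{i\pi\alpha}(1-z)^{\alpha-1}\cC h_n .
$$
On $(-1,1)$ we have $\Im(e^{-i\pi\alpha}(\Psi_n-r_n))=0$, so
$\Psi_n=e^{i\pi\alpha}q_n+r_n$ with $q_n$ real. With the real constant
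$c_n=\sin(\pi\alpha)\,\cC h_n(1)$, the function
$\Psi_n+c_ne^{i\pi\alpha}(1-z)^{\alpha-1}$ is bounded on $\mathbb C_+$. For
$\eta\in\cV$, its product with $w_\eta$ is in $H^1(\mathbb C_+)$ and is real for
$|x|>1$. The integral of this product over $\R$ vanishes. By \eqref{end} and the
first identity in \eqref{pair}, we obtain
\begin{equation}\label{auxn}
\int(q_nu_\eta+r_nv_\eta)\,dx=0 .
\end{equation}
Put $S=1+|q_1|+\sum_n|q_{n+1}-q_n|$. Since $\Im\Psi_n=\sin(\pi\alpha)q_n$,
$$
(1-x)^{1-\alpha}|q_{n+1}-q_n|\le|\cC(h_{n+1}-h_n)| .
$$
Kolmogorov's inequality gives $\int((1-x)^{1-\alpha}S)^{1/2}dx<\infty$. Hence
$\log S\in L^1(\omega)$, and $q_n$ converges a.e.\ to a function $q^*$, with
$|q_n|\le S$. Letting $n\to\infty$ in \eqref{auxn} gives \eqref{aux}.

\emph{Step 5: end of case {\rm(i)}.} We claim that $(1-x)^{1-\alpha}(q-q^*)$ is
constant a.e. If not, there are $b\in\R$, $n$, and compact sets
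$K_1,K_2\subset A_n\cap\{S\le n\}\cap(-1,1)$ of positive measure, such that this
function is greater than $b$ on $K_1$ and less than $b$ on $K_2$. By
Lemma~\ref{lem:cauchy}, together with Lemma~\ref{lem:uneq} if $\alpha>\beta$,
there is $\eta\in\cV$ with
$$
u_\eta=(1-x)^{1-\alpha}(h_{K_1}-h_{K_2}).
$$
Then $\int(q-q^*)u_\eta\,dx>0$. But $\eta\in\cW$ and $Su_\eta\in L^1$, so
\eqref{weak} and \eqref{aux} make this integral zero. This proves the claim.

By the claim and \eqref{end}, we may replace $q^*$ by $q$ in \eqref{aux}. If
$\alpha>\beta$, then $q,S\in L^1$, and \eqref{weak} holds on all of $\cV$. If
$\alpha=\beta$, then $\log^+|q|\in L^1(\omega)$ and \eqref{weak} holds on
$\cV_S$. We conclude by Lemma~\ref{lem:outer}, as in Step~3.
\end{proof}

\begin{rem}
In the setting of \cite{AFT}, $G$ is $C^2$ and $[y]$ is continuous, so \eqref{G}
holds automatically with linear gauges. Step~2 then works with
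$\cW=C_c^\infty(-1,1)$, and uses only competitors with continuous derivatives.
It yields \eqref{dbr} with no assumption on the momenta. If $D_-^\alpha q$ and
$D_+^\beta r$ exist, as is assumed in \cite{AFT}, differentiation of \eqref{dbr}
gives \eqref{EL}.
\end{rem}

In both examples below, $\alpha=\beta$ and the only constraint is
$\int y\,dx=l$.

\begin{example}\label{ex1}\rm
Let $s>1$, $l\ne0$ and $L=(u^2-2\cos(\pi\alpha)uv+v^2)^{s/2}$. For $\alpha=1/2$
and $s=2$ this is $u^2+v^2$. For admissible $y$, Lemma~\ref{lem:disc} gives
$$
\cJ(y)=\frac\pi2\int\big|(1-\zeta^2)^{1/s}X_y\big|^sd\omega
\ge\frac\pi2|\widetilde X_y(0)|^s ,
$$
with equality exactly when $(1-\zeta^2)^{1/s}X_y$ is constant. The constraint
fixes $\widetilde X_y(0)$. So the unique solution is a nonzero multiple of the
function $y_s$ defined by
\begin{equation}\label{ys}
w_{y_s}=\zeta^{1+\alpha}(1-\zeta^2)^{-1/s}\in\cH,\qquad
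|w_{y_s}(x)|=(4-4x^2)^{-1/(2s)}\quad(|x|<1).
\end{equation}
The pair of its derivatives is unbounded at both endpoints, so \cite{AFT} does
not apply. If $s>1/\alpha$, then $y_s$ is continuous and $y_s(\pm1)=0$, because
$w_{y_s}\in L^s$.
\end{example}

\begin{example}\rm
The momenta in Theorem~\ref{main} need not be integrable. Fix an integer
$k>1/\alpha$, and put
$$
X=\zeta^{-1-\alpha}(u-e^{-i\pi\alpha}v),\qquad
Q=\big((1+\zeta^2)X^k-1\big)X^{k+1},\qquad L=|\zeta^2Q+i|^2,
$$
with $\zeta=\zeta(x)$. Then $L$ is a polynomial in $(u,v)$ with coefficients
continuous in $x$, so case (iii) applies. Along an admissible function,
$Q\in\cN\cap L^2(dx)$, and Lemma~\ref{lem:disc}(a) gives
$\cJ=2+\int|Q|^2dx$. Since $1+\zeta^2=2z\zeta$, Lemma~\ref{lem:hardy} provides
$y\in\cA$ with $X_y=(1+\zeta^2)^{-1/k}$. Along this function $Q=0$, so it is a
global minimizer for $l=\int y\,dx$. Also $\partial Q/\partial X=k/(1+\zeta^2)$
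along it, so $|\partial_uL|+|\partial_vL|$ is comparable to $1/|x|$. The rule
holds with $\lambda_0=1$ and $\lambda_1=0$: in Lemma~\ref{lem:forms}(b) we find
$f=2k\sin(\pi\alpha)/(1+\zeta^2)\in\cN$.
\end{example}


\subsection{Sharpness of the growth conditions}
\label{sec32}

Call a gauge \emph{regular} if $\Theta(t)/t^2$ is monotone for large $t$. A
regular gauge that is not a Szeg\H{o} gauge satisfies $\Theta(t)\ge ct^2$, since
otherwise it would be $O(t^2)$. For $j\ge1$ let
$$
\Delta_j=[1-4\cdot4^{-j},\,1-4^{-j}],\qquad
\Delta_j'=[1-3\cdot4^{-j},\,1-2\cdot4^{-j}] .
$$
Thus $\Delta_j'$ is the middle third of $\Delta_j$.

\begin{lem}\label{lem:unique}
If the gauge $\Theta$ is not a Szeg\H{o} gauge, there are $t_j\ge1$ with
$\sum_j4^{-j}t_j<\infty$ such that the numbers $M_j=\Theta(t_j)$ have the
following property. Let $f\in\cN$ and $C,\gamma>0$. If for every $j$ there is a
measurable set $B_j\subset\Delta_j'$ with $|B_j|\ge4^{-j}/2$ and
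$\int_{B_j}|f|\,dx\le CM_j^{-\gamma}$, then $f=0$.
\end{lem}

\begin{proof}
The sequence $a_k=2^{-k/2}\log\Theta(2^k)$, $k\ge0$, is not square summable. So
there are $b_k\ge0$ with $\sum b_k^2<\infty$ and $\sum a_kb_k=\infty$. Replacing
$b_k$ by $\sum_i2^{-|k-i|/4}b_i$, we may assume $0<b_{k+1}\le2^{1/4}b_k$. Then,
for each $j$, at most four indices $k$ satisfy
$2^{-j}\le2^{-k/2}b_k<2^{1-j}$, and every large $k$ occurs for exactly one $j$.
Let $t_j$ be the largest corresponding $2^k$, or $1$ if there is none. For each
corresponding $k$ we have $4^{-j}2^k\le b_k^2$ and $2^{-j}\log M_j\ge a_kb_k/2$.
Therefore
$$
\sum_j4^{-j}t_j<\infty,\qquad\sum_j2^{-j}\log M_j=\infty .
$$
Let $f$ be as in the statement. By Jensen's inequality, the mean of
$\log^+(1/|f|)$ over $B_j$ is at least $\gamma\log M_j-Cj$. The density of
$\omega$ is at least $c2^j$ on $\Delta_j'$. Summing over $j$ gives
$\int\log^+(1/|f|)\,d\omega=\infty$, so $f=0$.
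\end{proof}

\begin{lem}\label{lem:profile}
If the gauge $\Theta$ is not linear, there are an integrable function $\varphi$
on $(0,1]$, constant on each interval $(2^{-k-1},2^{-k}]$, and numbers
$\sigma_n\in(0,1/2]$ tending to zero, with the following properties. We have
$\varphi(s)\ge s^{-3/4}$. If $\int_0^{1/2}\Theta(\varphi)|f|\,ds<\infty$, then the
means of $|f|$ over $(\sigma_n/2,\sigma_n)$ tend to zero.
\end{lem}

\begin{proof}
Choose increasing $\tau_n\ge1$ with $\Theta(\tau_n)\ge2^n\tau_n$, $n\ge1$. Let
$\sigma_n$ be the power of $2$ such that $1\le2^n\tau_n\sigma_n<2$; these numbers
strictly decrease. On $(2^{-k-1},2^{-k}]$ let $\varphi=2^{3(k+1)/4}$, and add
$\tau_n$ if $2^{-k}=\sigma_n$. Then $\varphi$ is integrable, because
$\sum\tau_n\sigma_n<\infty$. The last assertion holds because
$\Theta(\varphi)\ge1/\sigma_n$ on $(\sigma_n/2,\sigma_n)$.
\end{proof}

\begin{thm}\label{sharp}
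Suppose that the gauges $\Theta_y,\Theta_u,\Theta_v$ do not satisfy the
hypothesis of Theorem~\ref{main}. If $\alpha=\beta$, assume also that $\Theta_u$
and $\Theta_v$ are regular. Then there is a problem \eqref{P} with $m=1$,
$g_1=y$ and $L\in C^\infty([-1,1]\times\R^3)$ that has a local minimizer $y_0$
with the following properties:
\begin{itemize}
\item $y_0$ is continuous and $y_0(\pm1)=0$;
\item $G$ has growth $(\Theta_y,\Theta_u,\Theta_v)$ near $y_0$, and
$\partial_\xi L$ is integrable along $y_0$;
\item $y_0$ is an extremal of $\lambda_0L-\lambda_1g_1$ only if
$\lambda_0=\lambda_1=0$.
\end{itemize}
\end{thm}

\begin{proof}
After a reflection, $\alpha\ge\beta$ and one of three cases occurs:
\begin{enumerate}
\item[(A)] $\Theta_y$ is not linear;
\item[(B)] $\alpha>\beta$ and $\Theta_v$ is not linear;
\item[(C)] $\alpha=\beta$, $\Theta_v$ is not linear, and $\Theta_u$ is not a
Szeg\H{o} gauge.
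\end{enumerate}
Apply Lemma~\ref{lem:profile} to $\Theta_y$ in case (A), and to $\Theta_v$ in the
other cases. We shall find a countable compact set $\Sigma\subset[-1,1]$
containing $\pm1$, an integrable $E\ge1$ that is locally constant off $\Sigma$,
and an integrable $q$ that is smooth off $\Sigma$, with two properties. First,
$\Lambda(\eta)=\int qu_\eta\,dx$ and $\int\eta\,dx$ are linearly independent
functionals on $\cV$. Second, $\Lambda(\eta)=0$ for every $\eta\in\cV$ such that
\begin{equation}\label{fin}
\int\big(\Theta_y(E)|\eta|+\Theta_u(E)|u_\eta|+\Theta_v(E)|v_\eta|\big)dx<\infty .
\end{equation}
In each case $\Sigma$ is the closure of the set formed by $0$, $\pm1$ and the
discontinuities of $E$. The first property will be clear from the formula for
$\Lambda$, since $C_c^\infty(-1,1)\subset\cV$.

\emph{Case {\rm(A)}.} Take $E=\varphi(|x|)$ and
$q=(-x)_+^{\alpha-1}/\Gamma(\alpha)$. Then $\Lambda(\eta)=\eta(0)$, which vanishes
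under \eqref{fin} by Lemma~\ref{lem:profile}.

\emph{Case {\rm(B)}.} Take $E=\varphi((1+x)/2)$ and
$q=I_-^\alpha[(1+x)^{-1-\beta}]$, which is integrable because $\alpha>\beta$. By
\eqref{march},
$$
\Lambda(\eta)=\int(1+x)^{-1-\beta}\eta\,dx=\Gamma(-\beta)v_\eta(-1).
$$
As $v_\eta$ is continuous, this vanishes under \eqref{fin}.

\emph{Case {\rm(C)}.} Take $q$ as in case (A), and take $t_j,M_j$ from
Lemma~\ref{lem:unique} for $\Theta_u$. Divide $\Delta_j$ into intervals of length
$d_j=4^{-j}/\lceil M_j^{1/6}\rceil$. Let $\Pi_j$ be the set of their endpoints
and $\rho_j(x)=\operatorname{dist}(x,\Pi_j)$. Put
$$
E=t_j+\varphi(\rho_j/d_j)\ \text{ on }\Delta_j\setminus\Pi_j,\qquad
E=1\ \text{ elsewhere}.
$$
This function is integrable, since $\int_{\Delta_j}E\,dx\le C4^{-j}t_j$. We show
that \eqref{fin} forces $\eta=0$. The constants below may depend on $\eta$, but
not on $j$.

Let $u\in L^1(\R)$ be the extension of $u_\eta$ in the proof of
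Lemma~\ref{lem:hardy}. Then $e^{i\pi\alpha}w_\eta=\sin(\pi\alpha)\,\cC u$. Write
$\cC u=P_j+R_j$, where $P_j=\cC(u1_{\Delta_j})$. The function $R_j$ is holomorphic
near $\Delta_j'$, and $|R_j'|\le C16^j$ on $\Delta_j'$. Since
$\Theta_u(t)\ge ct^2$, on $\Delta_j$ we have
$$
\Theta_u(E)\ge\max\big(M_j,\,c(d_j/\rho_j)^{3/2}\big)\ge cM_j^{1/3}d_j/\rho_j .
$$
For $x_0\in\Pi_j\cap\Delta_j'$ and $s>0$, it follows from \eqref{fin} that
\begin{equation}\label{dini}
|P_j(x_0+is)|\le\int_{\Delta_j}\frac{|u(t)|}{|t-x_0|}\,dt\le C4^jM_j^{-1/6}.
\end{equation}

Fix such a point $x_0$, and put $s_n=d_j\sigma_n$ and
$U_n=(x_0+s_n/2,x_0+s_n)$. The means of $|u|$ over $U_n$ tend to zero, because
the integral in \eqref{dini} is finite. The means of $|v_\eta|$ tend to zero by
Lemma~\ref{lem:profile}. So the means of $|\cC u|$ tend to zero, and by Jensen's
inequality those of $\log^+(1/|\cC u|)$ tend to infinity. The Poisson kernel at
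$x_0+is_n$ is at least $1/(2\pi s_n)$ on $U_n$. The Poisson integrals of
$\log^+|\cC u|$ at these points stay bounded, because $\cC u$ is integrable on
$\R$ and bounded on $(-1,1)$. Since $\cC u\in H^1(\mathbb C_+)$, we conclude that
$\cC u(x_0+is_n)\to0$.

Together with \eqref{dini}, this gives $|R_j(x_0)|\le C4^jM_j^{-1/6}$. Every
point of $\Delta_j'$ lies within $d_j$ of such an $x_0$, and
$16^jd_j\le4^jM_j^{-1/6}$. So the same bound holds on all of $\Delta_j'$.
Moreover, $u$ is bounded on $(-1,1)$, so
$\|P_j\|_{L^2(\R)}^2\le C\int_{\Delta_j}|u|\,dx\le C/M_j$. Consequently
$$
\int_{\Delta_j'}|X_\eta|\,dx\le\int_{\Delta_j'}(|P_j|+|R_j|)\,dx\le CM_j^{-1/6}.
$$
Lemma~\ref{lem:unique} gives $X_\eta=0$, and hence $\eta=0$.

\emph{Construction of the problem.} Choose smooth functions $0\le\chi_n\le1$,
equal to $1$ near $\Sigma$, whose supports shrink to $\Sigma$ and have measure at
most $2^{-n}$. Let $u_0=\sum_n\chi_n-b$, with the constant $b$ chosen so that
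$\int(1-x)^{\alpha-1}u_0\,dx=0$. Then $u_0$ belongs to every $L^s$ with
$s<\infty$, is smooth off $\Sigma$, and tends to $+\infty$ at $\Sigma$. The
function $y_0=I_+^\alpha u_0$ is continuous and vanishes at $\pm1$.

The function $h=(1-x)^{\alpha-1}u_0$ is in $L^s$ for some $s>1$.
Lemma~\ref{lem:cauchy}(a), with both orders equal to $\alpha$, gives
$y_0=I_-^\alpha v^*$ with $v^*\in L^1$. Thus $y_0\in\cA$, with
$v_0:=v_{y_0}=I_-^{\alpha-\beta}v^*$, where $I_-^0$ is the identity. The kernels
of $\cC$ and of the fractional integrals are convolution kernels that are smooth
away from the origin. So $y_0$ and $v_0$ are smooth off $\Sigma$.

Let $\psi(t)=\sqrt{1+t^2}-1$, so that $|\psi'|\le1$ and
$\psi(t)\ge\max(0,|t|-1)$. Let $\kappa\in C_c^\infty(\R)$ equal $1$ on $[-2,2]$.
Put $L=0$ for $x\in\Sigma$, and otherwise
\begin{multline*}
L=\kappa(u-u_0)\Big\{q\,(u-u_0)+\psi\big(\Theta_y(E)(y-y_0)\big)\\
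+\psi\big(\Theta_u(E)(u-u_0)\big)+\psi\big(\Theta_v(E)(v-v_0)\big)\Big\},
\end{multline*}
where $q,E,y_0,u_0,v_0$ are evaluated at $x$. This function vanishes near each
point of $\Sigma\times\R^3$, so it is smooth. Condition \eqref{G} holds with
$\delta=1$ and with $E+|q|$ in place of $E$.

Take $l_1=\int y_0\,dx$. If $\|\eta\|<1$ and $y_0+\eta$ is admissible, then
\eqref{fin} holds, and $\cJ(y_0+\eta)\ge\Lambda(\eta)=0=\cJ(y_0)$. So $y_0$ is a
local minimizer. Along $y_0$ we have $\partial_\xi L=(0,q,0)$. The multiplier
rule therefore reads $\lambda_0\Lambda(\eta)=\lambda_1\int\eta\,dx$ for all
$\eta\in\cV$, and this forces $\lambda_0=\lambda_1=0$.
\end{proof}


\subsection{A global minimizer without multipliers}
\label{sec33}

In Theorem~\ref{sharp} both the minimality and the growth bounds are local. We
now show that \eqref{sz} cannot be weakened in case (iii) even if both are
global, $L$ is coercive in $(u,v)$, and the fractional derivatives of the
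minimizer are smooth inside the interval.

\begin{thm}\label{global}
Let $\alpha=\beta$, and let $\Theta$ be a regular gauge that violates
\eqref{sz}. There are $l\in\R$ and a Lagrangian
$$
L=xy+U(x,u,v),\qquad U\in C^\infty([-1,1]\times\R^2),\qquad U\ge c(u^2+v^2),
$$
with the following properties. The pair $G=(L,y)$ satisfies \eqref{G} for all
$\xi\in\R^3$, with gauges $(t,\Theta,\Theta)$. Under the constraint
$\int y\,dx=l$, the functional $\cJ$ has a unique global minimizer $y_0$ among
admissible functions. This minimizer is continuous, vanishes at $\pm1$, and has
smooth fractional derivatives on $(-1,1)$. It is an extremal of
$\lambda_0L-\lambda_1y$ only if $\lambda_0=\lambda_1=0$.
\end{thm}

\begin{proof}
Fix $s>1/\alpha$. Let $y_0$ be the function $y_s$ of \eqref{ys}, and put
$w_0=w_{y_0}$, $l=\int y_0\,dx$ and $\epsilon=10^{-4}$. Take $t_j,M_j$ from
Lemma~\ref{lem:unique}, and $\psi$ as in the last proof. Choose three smooth
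nonnegative functions:
\begin{itemize}
\item $W$ on $[-1,1)$, zero on $[-1,0]$, with $W\le M_j$ on $\Delta_j$ and
$W=M_j$ on $\Delta_j'$;
\item $\kappa\le1$ on $\mathbb C$, with $\kappa(Z)=1$ for $|Z-1|\le1/4$ and
$\kappa(Z)=0$ for $|Z-1|\ge1/2$;
\item $\sigma$ on $[0,\infty)$, zero near $0$, with bounded derivative and
$\sigma(t)\ge t-\epsilon$.
\end{itemize}
Write $w=u-e^{-i\pi\alpha}v$ and $Z=w/w_0(x)$. For a constant $K\ge1$ to be
chosen, put
$$
U=(1-\kappa(Z))|w|^2+4\kappa(Z)|w_0|^2+\kappa(Z)\,\psi(W|Z-1|)
+K\,\frac{\sigma(|Z^2-Z|)}{1-x^2}.
$$
Since $|w_0|\to\infty$ at $\pm1$, we have $U=|w|^2$ when $w$ lies in a bounded
set and $x$ is close to $\pm1$. So $U$ is smooth up to the endpoints. The sum of
its first two terms is at least $|w|^2$.

To check the growth, let $E=(1-x^2)^{-1/2}+\sum_jt_j1_{\Delta_j}$. As
$|w_0|\ge1/2$ and $1+|Z|\le C(1+\sigma(|Z^2-Z|))$,
$$
|\partial_uU|+|\partial_vU|\le C\Big(|w|+W+\frac{1+|Z|}{1-x^2}\Big)
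\le C\big(|w|+\Theta(E)+E^2+U\big)\le C\Theta(T).
$$
The last step uses $U\le|L|+|y|\le T$ and $\Theta(t)\ge ct^2$.

Along $y_0$ we have $Z=1$ and $U=4|w_0|^2$. So $y_0$ is admissible, and
$\cJ(y_0)$ does not depend on $K$. Also $\partial_uL=\partial_vL=0$ along $y_0$.
The multiplier rule thus reduces to $\lambda_0x-\lambda_1=0$ for almost all $x$,
which gives $\lambda_0=\lambda_1=0$.

It remains to show that an admissible $y$ with $\int y\,dx=l$ and
$\cJ(y)\le\cJ(y_0)$ equals $y_0$. From now on $Z=w_y/w_0$. Since
$\|y\|_1\le C\|w_y\|_{L^2(-1,1)}$, the integral $\int(xy+|w_y|^2)\,dx$ has a lower
bound independent of $y$. Therefore
\begin{equation}\label{energy}
\int\kappa(Z)\,\psi(W|Z-1|)\,dx+K\int\frac{\sigma(|Z^2-Z|)}{1-x^2}\,dx\le C_1,
\end{equation}
with $C_1$ independent of $y$ and $K$. We fix $K\ge\max(1,C_1/\epsilon)$.

By Lemma~\ref{lem:disc}(b) and the constraint, $Z=(1-\zeta^2)^{1/s}X_y\in\cN$ and
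$\widetilde Z(0)=1$. For $0\le\tau<1$, the Poisson measure of the point $\tau$
of the disc corresponds to the probability measure
$$
d\mu_\tau=\frac{1-\tau^2}{1-2\tau x+\tau^2}\,d\omega\le\frac{dx}{1-x^2}.
$$
The inequality holds because $2\tau x+(1-\tau^2)\sqrt{1-x^2}\le1+\tau^2$. By
\eqref{energy}, $\int|Z^2-Z|\,d\mu_\tau\le2\epsilon$ for every $\tau$. Taking
$\tau=0$ shows that $\widetilde Z\in H^2$. The Poisson formula then gives
$|\widetilde Z(\tau)^2-\widetilde Z(\tau)|\le2\epsilon$. The real continuous
function $\widetilde Z(\tau)$ starts at $1$ and cannot take the value $1/2$. So it
stays above $1/2$, and $|\widetilde Z(\tau)-1|\le4\epsilon$.

Every complex number $Z$ satisfies
$$
|1-Z|-\Re(1-Z)\le2\min(|Z|,|1-Z|)\le4|Z^2-Z| .
$$
Integration gives
$\int|Z-1|\,d\mu_\tau\le1-\widetilde Z(\tau)+8\epsilon\le12\epsilon$. For
$\tau=1-2^{-j}$, the density of $\mu_\tau$ on $\Delta_j'$ is at least
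$4^j/(7\pi\sqrt6)\ge4^j/54$. So the mean of $|Z-1|$ over $\Delta_j'$ is at most
$648\epsilon<1/8$, and the set
$$
B_j=\{x\in\Delta_j':|Z(x)-1|\le1/4\}
$$
has measure at least $4^{-j}/2$. On $B_j$ we have $\kappa(Z)=1$ and $W=M_j$.
Hence \eqref{energy} gives $\int_{B_j}|Z-1|\,dx\le(C_1+2)/M_j$. By
Lemma~\ref{lem:unique}, $Z=1$, that is, $y=y_0$.
\end{proof}


\end{document}
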